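# Adapting to Any Markovian Environment: Near-Optimal Regret for Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a restless multi-armed bandit (MAB) problem, each of $k$ arms keeps changing whether or not it is played. We consider arms that are independent Markov chains, where a play reveals the current state of the chosen arm. Slivkins and Upfal measured the cost of adapting to such an environment by the regret against the best arm of each round, and determined this cost for Brownian arms. We ask whether an efficient algorithm can come close to the smallest possible cost in *every* Markovian environment.

For arbitrary known chains and horizon $T$, we give a polynomial-time algorithm whose regret plus switching cost is within a factor $O(\log^3 T)$ of the optimum, up to a start-up term linear in $k$. The factor does not depend on the number of arms, the number of states, or mixing times. Without switching costs we obtain the same factor for regret alone, with an additive term that measures how fast the gaps change. For reversible arms with uniform marginals and volatility $\sigma$, this term is $\tilde O(k\sigma^2)$ per round, the order of the Brownian cost itself.

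Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a logarithmic factor is necessary, the additive term cannot be dropped, and with noisy observations the factor must be polynomial in $T$.

## 1 Introduction

In the MAB problem a player repeatedly chooses one of $k$ arms and learns only about the arm chosen. If the arms change over time, as communication channels, routes and advertisements do, exploration never ends. The player pays a continuing price for keeping its information current.

Slivkins and Upfal (2008) proposed to measure this price against a benchmark that plays a currently best arm in every round. Their arms are reflected Brownian motions of volatility $\sigma$. For the version in which a play reveals the arm's state, they showed that the optimal regret per round is $\tilde\Theta(k\sigma^2)$ when $k<\sigma^{-\gamma}$ and $\gamma<\frac12$.

Both their algorithm and this rate are specific to the dynamics. Suppose instead that each of two arms is redrawn uniformly with probability $\sigma^2$ per round. The stationary law is the same, and the mean squared step is of the same order. But an arm left alone for $u$ rounds has now overtaken the other with probability about $\sigma^2u$. Informally, it must be checked every $1/\sigma$ rounds, for regret of order $\sigma$. Real arms may also mix drifts with jumps, pass through calm and turbulent regimes, or give advance signs of a change. No formula in $\sigma$ covers all of these. We therefore seek one efficient algorithm whose regret is close to that of the *optimal policy for the environment at hand*.

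That policy solves a restless bandit problem (Whittle, 1988), whose state space is exponential in $k$. General restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999). Positive results cover a limit in which a fixed fraction of many arms is played (Weber and Weiss, 1990), and identical, positively correlated two-state arms (Ahmad et al., 2009). Guha, Munagala and Shi (2010) approximate the optimal *reward* within $2+\epsilon$ for bursty two-state arms, and extend their method to monotone bandits and to switching costs. Grünewälder and Khaleghi (2019) give approximations for weakly dependent arms and certain Gaussian arms. In a slowly changing environment the optimal regret is tiny compared with the reward, so a constant-factor guarantee on reward says nothing about it.

Work on non-stationary learning bounds the regret by a measure of change, such as the number of switches (Auer et al., 2002; Suk and Kpotufe, 2022), total variation (Besbes et al., 2014), or an entropy rate (Min and Russo, 2023). These bounds can be far above the optimal regret of a given environment. Ortner et al. (2014) do compete with the optimal policy, by planning in the exponential state space. The guarantee closest in form to ours is that Thompson sampling makes at most twice as many mistakes as any policy, conjectured by Guha and Munagala (2014) and proved by Sellke and Valiant (2026). It concerns arms that move only when played, and it counts suboptimal plays without weighting them by their gaps.

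To our knowledge, the results below are the first efficient approximations of the optimal regret for restless arms with arbitrary Markovian dynamics.

### 1.1 The Markovian dynamic MAB problem

There are $k\ge2$ arms and $T\ge2$ rounds. Arm $j$ is a Markov chain $X_j(0),\dots,X_j(T)$, possibly time-inhomogeneous. The chains are independent, are unaffected by the player, and have known laws. The expected reward of arm $j$ in round $t$ is $\mu_j(t)=r_{j,t}(X_j(t))\in[0,1]$, for a known function $r_{j,t}$. Put
$$\mu^*(t)=\max_j\mu_j(t),\qquad g_j(t)=\mu^*(t)-\mu_j(t).$$
We call $g_j(t)$ the *gap* of arm $j$. In each round $t\ge1$ a policy plays one arm and observes its current state. This is the *state-informed* version. In the *state-oblivious* version, which appears only in our lower bounds, it observes just a 0-1 reward with mean $\mu_j(t)$.

**Definition 1.1.** Suppose policy $\pi$ plays arm $b_t$ in round $t$. Its *regret* is $R(\pi)=\mathbb E\sum_t g_{b_t}(t)$. A *run* is a maximal stretch of consecutive rounds on one arm. The *switching cost* $S(\pi)$ is the expected number of runs.

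We compete with all randomized policies, even those that are told the initial states. Our regret bounds hold on any standard Borel state spaces. Running times refer to finite state spaces, with transition matrices and rewards listed for each round, and count arithmetic operations and random draws. Constants in $O(\cdot)$ are absolute.

### 1.2 Results: with switching costs

**Theorem 1.2.** *There is a polynomial-time algorithm $\mathcal B$ such that, for every instance and every policy $\pi$,*
$$R(\mathcal B)+S(\mathcal B)\le O(\log^3T)\,\big(R(\pi)+S(\pi)+k\big).$$

The theorem needs no indexability, monotonicity, stationarity or mixing.

### 1.3 Results: without switching costs

When switching is free, the only price of inspecting an arm is its gap. We need a measure of how fast that price moves.

**Definition 1.3.** For a finite nonnegative sequence $z$ and $\alpha\ge1$, let
$$\mathrm{dv}_\alpha(z)=\max\sum_n\big(z(t_n)-\alpha z(s_n)\big),$$
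where the maximum is over $s_1\le t_1\le s_2\le t_2\le\cdots$ and the empty sum is allowed. For $c\ge0$, let $V_{c,j}=\mathbb E\,\mathrm{dv}_2(g_j(t)+c:1\le t\le T)$. The *doubling variation* is $V_c=\sum_jV_{c,j}$.

Only increases by more than a factor of two contribute. Note that $V_c\le V_0$ and $V_1=0$.

**Theorem 1.4.** *For each $c\in[1/T,1]$ there is a polynomial-time algorithm $\mathcal A_c$ such that, for every instance and every policy $\pi$,*
$$R(\mathcal A_c)\le O(\log^3T)\,\big(R(\pi)+c\,S(\pi)+V_c+k\big).$$
*In particular, $R(\mathcal A_{1/T})\le O(\log^3T)\,(R(\pi)+V_{1/T}+k)$.*

For stationary arms we can state this in terms of the *steady-state regret* of Slivkins and Upfal,
$$\bar R_\pi=\limsup_t\ \sup_{t_0}\ \frac1t\,\mathbb E\sum_{s=t_0+1}^{t_0+t}g_{b_s}(s).$$

**Theorem 1.5.** *Let $0<\sigma\le\frac12$. Suppose that each arm is stationary and reversible, with*
$$\mathbb E\big[(\mu_j(t+1)-\mu_j(t))^2\mid X_j(t)\big]\le\sigma^2 .$$
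*Suppose the $\mu_j(t)$ are all uniform on $[0,1]$, or all uniform on a grid $\{\frac1n,\frac2n,\dots,1\}$ with $n\ge k$. Then $\mathcal A_{1/T}$, restarted every $T=\lceil\sigma^{-2}\rceil$ rounds, has steady-state regret at most*
$$O\big(\log^3\tfrac1\sigma\big)\cdot\inf_\pi\bar R_\pi+O\big(k\sigma^2\log^4\tfrac1\sigma\big).$$

The class includes reflected random walks with any symmetric increments of variance at most $\sigma^2$, however heavy their tails. It also allows resampling, regimes of volatility, and different dynamics on different arms. Up to logarithms, one algorithm attains the optimal regret of each such environment plus the cost of the Brownian one.

### 1.4 Can one do better?

**Theorem 1.6.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm $\mathcal A$ has any one of the following guarantees on all instances:*

*(a) $R(\mathcal A)\le\alpha\min_\pi R(\pi)+k^{O(1)}T^{1-\epsilon}$, even with $\alpha$ depending on the instance;*

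*(b) $R(\mathcal A)\le o(\log T)\min_\pi(R(\pi)+S(\pi)+V_0+k)$;*

*(c) $R(\mathcal A)\le T^{1/2-\epsilon}\min_\pi(R(\pi)+S(\pi)+V_0+k)$ in the state-oblivious version.*

Thus the two feedback models differ qualitatively. The best efficient factor is polylogarithmic in one and polynomial in the other.

### 1.5 Techniques and open questions

We first let the player query several arms per round, paying the gap of each. A *tracker* estimates the value of the best arm. A descending auction among single-arm *bidders* then ensures that every round has a query. Finally, a policy with one play per round simulates this system with a delay. Throughout we use that a late observation of a Markov chain can substitute for all earlier ones.

Several ingredients have precedents. Slivkins and Upfal (2008) charge the cost of a play to the idle time around it. The tracker combines expected improvement with inverse-gap sampling, in the spirit of Abe and Long (1999). Decoupling arms by a subsidy is due to Whittle (1988), and coordinating search by a descending price to Kleinberg, Waggoner and Weyl (2016). Our analysis of the auction resembles that of greedy set cover. The bidders adapt the exponential commitment rule of Awerbuch, Azar, Fiat and Leighton (1996).

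The main open question is the right power of $\log T$, which lies between one and three. We assume known dynamics and leave their efficient learning open. We also do not address the rate of the state-oblivious Brownian problem.

### 1.6 Organization of the paper

Section 2 treats the relaxed problem. Section 3 derives Theorems 1.2 and 1.4. Sections 4 and 5 prove Theorems 1.5 and 1.6.

## 2 The relaxed problem: several queries per round

Fix $c\in[1/T,1]$ and a competing policy $\pi$ with plays $b_t$. In the analysis, $\pi$ runs on the same realization of the arms as our algorithm, with independent coins. Write
$$L=\log_2T,\qquad R=R(\pi),\qquad S=S(\pi),\qquad Q=R+cS+V_c+k.$$

**Definition 2.1.** A *querying process* is told the initial states. In each round $t$ it queries any number of arms, one after another, and sees their states at time $t$. It is *covering* if every round has a query. A *run* is a maximal stretch of rounds in each of which a given arm is queried. The *cost* is the expected sum of the gaps of all queries, plus $c$ times the expected number of runs.

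**Theorem 2.2.** *There is a polynomial-time covering process, not depending on $\pi$, whose cost is $O(L^3Q)$.*

This section is devoted to its proof.

### 2.1 Four tools

Consider a querying process at a fixed step of round $t$. Let $\mathcal H$ consist of its observations and coins so far, and let $\tau_j\ge0$ be the last round in which it saw arm $j$. Let $s_j$ be the first round after $\tau_j$ in which $\pi$ plays $j$. Call $j$ *stale* if $s_j\le t$.

Let $\mathcal H^j$ be generated by $\mathcal H$, the coins of $\pi$, the entire paths of the other arms, and $X_j(0),\dots,X_j(\tau_j)$.

**Lemma 2.3.** *The round $s_j$ is $\mathcal H^j$-measurable. Given $\mathcal H^j$, arm $j$ evolves after $\tau_j$ as its Markov chain started from $X_j(\tau_j)$. In particular, given $\mathcal H$, the state $X_j(t)$ is independent of the paths of all other arms. The same holds if a query also reveals the past of the arm.*

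*Proof.* Fix all coins and the other arms. Changing the path of $j$ after $\tau_j$ does not change the execution so far. So $\tau_j$ is a stopping time for $X_j$, and $\mathcal H$ is determined by the path up to it. Apply the strong Markov property. The same change cannot affect the choices of $\pi$ up to and including round $s_j$. □

Let $F_j$ be the distribution function of $\mu_j(t)$ given $\mathcal H$. Then $F=\prod_jF_j$ is that of $\mu^*(t)$. Define
$$\theta=\mathbb E[\mu^*(t)\mid\mathcal H],\qquad d=\int_0^1F(1-F)\,dy,\qquad e_j=\int_0^1F(1-F_j)\,dy. \tag{2.1}$$
If $\tilde\mu$ is a fresh sample from $F$, then $d$ and $e_j$ are the conditional expectations of $(\mu^*(t)-\tilde\mu)^+$ and $(\mu_j(t)-\tilde\mu)^+$. If $j$ has already been queried in round $t$, then $\tilde\mu\ge\mu_j(t)$ and $e_j=0$.

**Lemma 2.4.**

*(a) $\mathbb E[(\theta-\mu^*(t))^+\mid\mathcal H]=\mathbb E[(\mu^*(t)-\theta)^+\mid\mathcal H]\le d$.*

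*(b) $\sum_je_j\le\min\{\frac12,\ (1+2\ln T)\,d+1/T\}$.*

*(c) $\mathbb E\,d\le\mathbb E\,g_{b_t}(t)+\mathbb E\sum_{j\text{ stale}}e_j$.*

*Proof.* Part (a) is Jensen's inequality.

For (b), $\sum_j(1-F_j)\le\ln(1/F)$ gives $\sum_je_j\le\int F\ln(1/F)\le\frac12$. Where $F<T^{-2}$, the integrand is at most $\sqrt F\le1/T$. Elsewhere use
$$\ln(1/F)\le(1-F)(1+\ln(1/F))\le(1-F)(1+2\ln T).$$

For (c), arm $b_t$ is either stale or already queried in round $t$. Hence
$$(\mu^*(t)-\tilde\mu)^+\le g_{b_t}(t)+\sum_{j\text{ stale}}(\mu_j(t)-\tilde\mu)^+.$$
Condition the $j$-th term on $\mathcal H^j$ and use Lemma 2.3. □

Our algorithm knows gaps only through conditional expectations. These have little more doubling variation than the gaps themselves.

**Lemma 2.5.** *Let $(\mathcal F_n)$ be a finite filtration and $t(n)$ a deterministic nondecreasing sequence of rounds. Let $p(n)=\mathbb E[g_j(t(n))+c\mid\mathcal F_n]$. There is a nonnegative nondecreasing process $A$, whose final value has expectation $O(LV_{c,j}+1)$, such that*
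$$p(n')\le8p(n)+|A(n')-A(n)|\qquad\text{for all }n,n'.$$

*Proof.* Let $\Delta\in[c,\frac12]$ be a power of two. There are at most $L$ such values. Let $\nu_\Delta$ count the upcrossings of $[\Delta,4\Delta]$ by $p$. Let $\alpha_m\le\beta_m$ be the stopping times at which the $m$-th upcrossing starts and ends, with an unfinished one ending at the last index. Then
$$\sum_m\big(p(\beta_m)-2p(\alpha_m)\big)\ge2\Delta\nu_\Delta-2\Delta .$$
At stopping times we may replace $p(n)$ by $g_j(t(n))+c$ without changing the expectation. So the left side has expectation at most $V_{c,j}$, and $\Delta\,\mathbb E\nu_\Delta\le V_{c,j}/2+\Delta$. There are at most $\nu_\Delta+1$ downcrossings.

Let $A$ increase by $8\Delta$ whenever a crossing of $[\Delta,4\Delta]$ in either direction is completed. Its expectation is as claimed. If $p(n')>8p(n)$, choose $\Delta$ with $p(n')/8<\Delta\le p(n')/4$. A crossing at this scale is completed between $n$ and $n'$, and $8\Delta>p(n')$. □

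Queries will be organized in *leases*. A lease on arm $j$ is a sequence of queries in consecutive rounds. Its *fee* is the value of $g_j(t)+c$ in the round when it opens. After each query, the holder computes a *price* $p=\mathbb E[g_j(t)+c\mid\mathcal F]$, where $\mathcal F$ determines whether the query was made. It then *releases* the arm with probability $1-c/p$, using a fresh coin. A lease may also be cut short without a release. We will often use
$$c\,(1-c/p)\le p-c. \tag{2.2}$$

**Lemma 2.6.** *Disjoint leases on arm $j$ with total expected fees $\Phi$ add at most $3\Phi+V_{c,j}$ to the cost.*

*Proof.* In every round,
$$\mathbb E[1_{\text{release}}\,(g_j+c)]=\mathbb E[1_{\text{query}}\,(p-c)]=\mathbb E[1_{\text{query}}\;g_j].$$
So the expected sum of gaps equals the expected sum of $g_j+c$ over releases. Pairing each release with the opening of its lease bounds this by $2\Phi+V_{c,j}$. Each lease adds at most one run, and its fee is at least $c$. □

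### 2.2 Tracking the value of the best arm

**Algorithm 2.7 (Tracker).** *Let $N=\lceil16L/c\rceil$. At each step, compute $e_j$ and $p_j=\mathbb E[g_j(t)+c\mid\mathcal H]$ from the tracker's own current history. In round $t$:*

1. *Query every arm under lease.*
2. *Repeat $N$ times: open at most one new lease, choosing arm $j$ with probability $32L\,e_j/(Np_j)$, and query that arm at once.*
3. *Release each leased arm $j$ with probability $1-c/p_j$.*

The probabilities in step 2 sum to at most one by Lemma 2.4(b). Let $\theta_t$ and $p_j(t)$ denote the values of $\theta$ and $p_j$ in step 3.

**Lemma 2.8.** *The tracker has cost $O(L^2Q)$, and $\sum_t\mathbb E|\mu^*(t)-\theta_t|=O(Q)$.*

*Proof.* Let $D$ be $1/N$ times the sum of $\mathbb E\,d$ over all iterations of step 2 in all rounds. Within a round, $F(y)$ is a martingale for each $y$, so $\mathbb E\,d$ is nonincreasing by concavity. Lemma 2.4(a) gives
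$$\sum_t\mathbb E(\theta_t-\mu^*(t))^+=\sum_t\mathbb E(\mu^*(t)-\theta_t)^+\le D. \tag{2.3}$$
By Lemma 2.4(b), the expected fees are at most $32L((1+2\ln T)D+1)$. In view of Lemma 2.6, it remains to show $D=O(Q)$.

Let $\Psi$ be the expected sum of $p_j$ over all openings of leases on stale arms. By Lemma 2.4(c),
$$D\le R+\Psi/(32L). \tag{2.4}$$

Call round $s$ *clean* if, at its end, either the tracker has queried $b_s$ in that round or $s_{b_s}=s$. We have $p_j(s)-c=\theta_s-\mathbb E[\mu_j(s)\mid\mathcal H]$. If $j$ was queried in round $s$, the last term is $\mu_j(s)$. On the event $\{s_j=s\}$, Lemma 2.3 lets us replace it by $\mu_j(s)$ in expectation. Using (2.3),
$$\Gamma:=\mathbb E\sum_{s\text{ clean}}(p_{b_s}(s)-c)=\mathbb E\sum_{s\text{ clean}}(\theta_s-\mu_{b_s}(s))\le R+D. \tag{2.5}$$

Charge an opening on a stale arm $j$ in round $t$ to the round $s=s_j\in(\tau_j,t]$. This round is clean, whether $s=t$ or $s<t$. For each arm the ranges $(\tau_j,t]$ are disjoint, so no round is charged twice. Apply Lemma 2.5 to $p_j$ along all steps of the tracker, comparing the price at the opening with $p_j(s)$. If $n_0$ is the expected number of charged rounds, we get
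$$\Psi\le8\Gamma+8c\,n_0+O(LV_c+k).$$

Suppose a charged round $s$ does not start a run of $\pi$. Then $b_{s-1}=j$, which forces $s-1=\tau_j$. So the tracker queried and released $b_{s-1}$ in round $s-1$, which is a clean round. By (2.2), $c\,n_0\le cS+\Gamma$.

Thus $\Psi\le16(R+D)+8cS+O(LV_c+k)$. Substituting in (2.4) gives $D\le D/2+O(Q)$. □

### 2.3 Covering the rounds by an auction

The tracker may leave many rounds without a query. We offer prizes for covering them. Each bidder is responsible for one arm and faces the following game.

**Definition 2.9.** A *bidding game* starts just after a query in round $u$ and ends with round $H\le T$. It has a Markov chain $Y_u,\dots,Y_H$, where $Y_u$ is known and every state is labelled *held* or *released*. Round $t$ has a prize $\kappa_t\in[0,1]$ and a bounded fee function $f_t\ge c$. All these data are fixed in advance.

A *plan* decides in each round whether to query, using its earlier observations. A query reveals $Y_t$ and earns $\kappa_t$. If a query in round $t-1$ revealed a held state, the query in round $t$ is compulsory and free. Any other query is optional and costs $f_t(Y_t)$.

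A plan is *online* if it is not told $H$, and learns $\kappa_t$, $f_t$ and the transition law into round $t$ only at the start of that round.

Write $P(\psi)$ and $\Phi(\psi)$ for the expected prizes and fees of plan $\psi$. Let $\lambda=\ln(1+T^3)$ and $\Lambda=8(\lambda+1)=O(L)$.

**Lemma 2.10 (The Bidder Lemma).** *There is a polynomial-time online plan $\psi_0$ such that, in every bidding game and for every plan $\psi$,*
$$P(\psi_0)-\Phi(\psi_0)\ \ge\ P(\psi)-\Lambda\,\Phi(\psi)-\Lambda\,\mathbb E\,\mathrm{dv}_8\big(f_t(Y_t):u<t\le H\big)-\frac{H-u}T .$$

We prove this in Section 2.4. First we use it to complete the construction.

Let $I=\lceil\log_{3/2}T\rceil$ and $K_i=(2/3)^{I-i}$, so that $K_0\le1/T$ and $K_I=1$. The process has an ordered list of *components*: the tracker, then levels $1,\dots,I$, each with one bidder per arm. In every round the components act in this order. Each sees the history of the earlier components and nothing of the later ones. Let $\mathcal H^{<m}_t$ be the history, through round $t$, of the components before bidder $m$.

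**Algorithm 2.11 (Auction).** *In round $t$, run the tracker. Then each bidder $m$, of level $i$ and arm $j$, acts as follows.*

- *If an earlier component has queried $j$ in this round, drop any lease and start a new game from $X_j(t)$, labelled released. The first game starts in this way at time 0.*
- *Otherwise play one round of $\psi_0$. The prize is $K_i$ if no earlier component has made any query in this round, and 0 otherwise. The fee function is*
$$f_t(x)=c+\mathbb E\Big[\big(\max_{j'\ne j}\mu_{j'}(t)-r_{j,t}(x)\big)^+\ \Big|\ \mathcal H^{<m}_t\Big].$$
*The state $Y_t$ is $X_j(t)$, labelled released with probability $1-c/f_t(X_j(t))$ by the bidder's own coin.*

*If the round still has no query, query arm 1 and show the result to no component.*

**Proof of Theorem 2.2.** For each bidder, define $f_t$ and the label in every round, whether or not they are used. By Lemma 2.3,
$$f_t(X_j(t))=\mathbb E\big[g_j(t)+c\mid\mathcal H^{<m}_t,X_j(0),\dots,X_j(t)\big]. \tag{2.6}$$
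Conditioning also on the bidder's earlier coins changes nothing. So its paid queries open leases in the sense of Lemma 2.6, and the two notions of fee agree in expectation. Lemma 2.5 also applies to (2.6) and gives
$$\mathbb E\,\mathrm{dv}_8\big(f_t(X_j(t)):1\le t\le T\big)=O(LV_{c,j}+1). \tag{2.7}$$

*Step 1: prices are not much above gaps.* Put
$$\varepsilon_t=(\theta_t-\mu^*(t))^++\max_m\mathbb E\big[(\mu^*(t)-\theta_t)^+\mid\mathcal H^{<m}_t\big].$$
Inserting $\theta_t$ in the definition of $f_t$ shows that, for every bidder,
$$f_t(X_j(t))-c\le g_j(t)+\varepsilon_t. \tag{2.8}$$
The tracker's price $p_j(t)$ for an arm it queried in round $t$ satisfies the same bound, because $p_j(t)-c=\theta_t-\mu_j(t)$.

The terms in the maximum form a $[0,1]$-valued martingale in $m$. If its mean is $z$, Doob's inequality bounds its expected maximum by $\int_0^1\min(1,z/y)\,dy\le1/T+z\ln T$. By Lemma 2.8,
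$$\Gamma':=\mathbb E\sum_t\big(g_{b_t}(t)+\varepsilon_t\big)=O(LQ).$$

*Step 2: $\pi$ induces plans.* Fix a bidder for arm $j$ and a time $u$. Condition on the other arms, on $X_j(0),\dots,X_j(u)$, and on the coins of $\pi$ and of the earlier components. This determines whether a game starts at $u$.

If one does, the conditioning also determines everything the earlier components do up to their next request for arm $j$. It therefore fixes the last round of the game, its prizes and its fee functions. Arm $j$ remains a Markov chain after $u$, so Lemma 2.10 applies.

We compare with the plan that queries whenever $b_t=j$ and also makes its compulsory queries. This is a valid plan. Under our conditioning, the choices of $\pi$ depend only on the states of $j$ that it has seen.

*Step 3: the induced plans of one level have expected fees at most $3\Gamma'+cS$.* An induced plan pays only in rounds with $b_t=j$. By (2.8), the parts $f_t-c$ of these fees sum to at most $\Gamma'$ in expectation.

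It remains to count $c$ for each paid query. A paid query in round $t$ is of one of three kinds:

1. Round $t$ starts a run of $\pi$.
2. We have $b_{t-1}=j$, round $t-1$ was played within the same game, and the bidder's label in that round was released.
3. We have $b_{t-1}=j$, and the game started at time $t-1$.

In the third case, the earlier component that queried $j$ in round $t-1$ must have released it. Otherwise it, or a still earlier component, would query $j$ in round $t$.

The first kind contributes at most $cS$. The second contributes at most $\Gamma'$, by (2.2) and (2.8). So does the third, because at most one component queries a given arm in a round.

*Step 4: summing over levels.* Let $U_i$ be the expected number of rounds in which neither the tracker nor levels $1,\dots,i$ make a query. The bidders of level $i$ earn expected prizes $K_i(U_{i-1}-U_i)$. Let $\Phi_i$ be their expected fees.

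In a round still uncovered after level $i$, the induced plan for arm $b_t$ earns $K_i$. Sum Lemma 2.10 over all games of the level, using Step 3, (2.7), and superadditivity of $\mathrm{dv}_8$ over disjoint intervals. This gives
$$K_i(U_{i-1}-U_i)-\Phi_i\ge K_iU_i-B,\qquad B=O(L^2Q). \tag{2.9}$$
Put $x_i=K_iU_i$. Then $x_0\le1$, and (2.9) gives $x_i\le\frac34x_{i-1}+\frac12B$. Hence $x_i\le1+2B$ for all $i$. Using (2.9) again, $\Phi_i\le\frac32x_{i-1}+B=O(L^2Q)$.

By Lemma 2.6, each of the $O(L)$ levels costs at most $3\Phi_i+V_c=O(L^2Q)$. The tracker costs $O(L^2Q)$. The final queries of arm 1 cost at most $2U_I=2x_I$. The total is $O(L^3Q)$.

Every conditional law used is a product of single-arm laws, so all the expectations can be computed in polynomial time. □

### 2.4 Proof of the Bidder Lemma

The plan computes what each query it has passed up would have earned so far. Its probability of querying grows exponentially with these amounts.

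Let $W_t(\tau,y)$ be the largest expected value of prizes minus $\Lambda$ times fees over rounds $\tau+1,\dots,t$, for a plan that starts just after observing $Y_\tau=y$. It is nonnegative and nondecreasing in $t$. It depends only on data revealed by round $t$, and is computed by dynamic programming over the pairs $(\tau,y)$.

Suppose the last query was in round $\tau$ and revealed a released state $y$. Expectations below are conditional on $Y_\tau=y$. For $\tau<s\le t$ define
$$\bar f_t=\mathbb E f_t(Y_t),\qquad G_t(s)=\kappa_s+\mathbb E\,W_t(s,Y_s),\qquad G_{s-1}(s)=0.$$
No information arrives before the next query, so
$$W_t(\tau,y)=\max\Big\{0,\ \max_{\tau<s\le t}\big(G_t(s)-\Lambda\bar f_s\big)\Big\}. \tag{2.10}$$

**Algorithm 2.12 (the plan $\psi_0$).** *After a released observation, draw $\xi$ uniformly from $(0,1)$. With $\delta=T^{-3}$, let*
$$w_t(s)=\delta\left[\exp\Big(\sum_{l=s}^t\frac{G_l(s)-G_{l-1}(s)}{\bar f_l}\Big)-1\right],\qquad w_t=\sum_{s=\tau+1}^tw_t(s).$$
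*Make the next query in the first round $\rho$ with $w_\rho\ge\xi$.*

The round $\rho$ is independent of the chain after $\tau$. We put $\rho=\infty$ if there is no such round. We first show that a late query recovers everything that an early one has yet to earn.

**Claim 2.13.** *If $\tau<s\le t\le h\le H$, then $G_h(s)\le G_{t-1}(s)+G_h(t)$.*

*Proof.* Take a plan attaining $G_h(s)$. Its rounds before $t$ contribute at most $G_{t-1}(s)$, and round $t$ contributes at most $\kappa_t$. Now condition on the path up to $t$. A plan that has just queried in round $t$ can copy all the later queries. Those that were free remain free, and any extra compulsory queries only add prizes. So the later rounds contribute at most $W_h(t,Y_t)$. □

Next we show that the query pays for itself, whenever the prizes stop. Let $q_t=\Pr[\rho=t]$.

**Claim 2.14.** *For every $h\le H$, $\ \sum_{t=\tau+1}^hq_t\big(G_h(t)-\bar f_t\big)\ge-1/T$.*

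*Proof.* Write $q_t=\alpha_t(w_t-w_{t-1})$, where $w_\tau=0$. Here $\alpha_t=1$ while $w_t\le1$, it is a fraction in the first round with $w_t>1$, and it is 0 afterwards. Split $q_t$ into the parts $q_t(s)=\alpha_t(w_t(s)-w_{t-1}(s))$, where $w_{s-1}(s)=0$.

Since $\alpha_t$ is nonincreasing, $\alpha_tw_t(s)\le\sum_{l=s}^tq_l(s)$. Combining this with $e^x-e^{x'}\le e^x(x-x')$ gives
$$\bar f_t\,q_t(s)\le\Big(\delta+\sum_{l=s}^tq_l(s)\Big)\big(G_t(s)-G_{t-1}(s)\big).$$
Sum over $t\le h$ and apply Claim 2.13:
$$\sum_{t=s}^h\bar f_t\,q_t(s)\le\delta\,G_h(s)+\sum_{l=s}^hq_l(s)\big(G_h(s)-G_{l-1}(s)\big)\le\delta T+\sum_{l=s}^hq_l(s)\,G_h(l).$$
Now sum over the at most $T$ values of $s$. □

**Proof of Lemma 2.10.** Let $J(\tau,y)$ be the expected future prizes minus fees of $\psi_0$ after it observes $Y_\tau=y$. Let
$$v(\tau,y)=\mathbb E\big[\mathrm{dv}_8(f_t(Y_t):\tau<t\le H)\mid Y_\tau=y\big].$$
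We prove by backward induction on $\tau$ that
$$J(\tau,y)\ge W_H(\tau,y)-\Lambda\,v(\tau,y)-(H-\tau)/T. \tag{2.11}$$
The lemma is the case $\tau=u$. The case $\tau=H$ is trivial. If $y$ is held, then $J$ and $W_H$ satisfy the same one-step recursion and $v(\tau,y)\ge\mathbb E\,v(\tau+1,Y_{\tau+1})$, so (2.11) follows.

Let $y$ be released. Put $W=W_H(\tau,y)$ and $v_t=\mathbb E\,\mathrm{dv}_8(f_l(Y_l):\tau<l\le t)$. Let $Z=G_H(\rho)-\bar f_\rho$ if $\rho\le H$, and $Z=0$ otherwise. Superadditivity gives $v_t+\mathbb E\,v(t,Y_t)\le v(\tau,y)$. By the induction hypothesis at the next query, it therefore suffices to show
$$\mathbb E\,Z\ge W-\Lambda\,\mathbb E\,v_{\min(\rho,H)}-1/T. \tag{2.12}$$

If $W=0$, this follows from Claim 2.14. Otherwise (2.10) gives a round $s$ with $W=G_H(s)-\Lambda\bar f_s$. We consider two events.

*The event $\rho<s$.* After a query in round $\rho$, one may play optimally for horizon $s-1$, query in round $s$, and then play optimally for horizon $H$. Hence $G_H(\rho)\ge G_{s-1}(\rho)+W$. By Claim 2.14 with $h=s-1$,
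$$\mathbb E[Z;\ \rho<s]\ge W\Pr[\rho<s]-1/T .$$

*The event $\rho\ge s$.* Put $t=\min(\rho,H)$ and $\hat f=\max_{s\le l\le t}\bar f_l$. By Definition 1.3, $\hat f\le8\bar f_s+v_t$. For $s\le l\le t$ with $l<\rho$, we have $w_l(s)<1$, and therefore $G_l(s)\le\lambda\hat f$.

If $\rho\le H$, Claim 2.13 gives $Z\ge G_H(s)-G_{\rho-1}(s)-\hat f$. If $\rho>H$, then $Z=0\ge G_H(s)-\lambda\hat f$. In both cases
$$Z\ge G_H(s)-(\lambda+1)\hat f\ge W-\Lambda v_t .$$

Adding the two events proves (2.12). □

## 3 Playing one arm per round

We now turn a covering process into a policy. We may assume $k<T$. Both policies below begin by playing each arm once.

We may also assume that a play reveals the entire past of the arm. Indeed, after seeing the current state, the policy can sample the missing states from their conditional law given the observed and previously sampled ones. By Lemma 2.3 and induction, its history has the same law as if the true past had been revealed. Its expected reward and switching cost are then the same, and so is its regret.

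The policy simulates the covering process on the states it knows. The simulation pauses at its first request for an unknown state $X_j(s)$. We call $(j,s)$ the *pending request*. At the start of round $t$ no state of that round is known, and the process cannot finish round $t$ without a query. So a pending request exists, and $\tau_j<s\le t$, where $\tau_j$ is the policy's last play of $j$.

In the analysis we let the simulation run to the end on the true paths. Let $C=O(L^3Q)$ be its cost.

### 3.1 Without switching costs

**Algorithm 3.1 ($\mathcal A_c$).** *In each round after the first $k$, play the arm of the pending request.*

**Proof of Theorem 1.4.** Suppose round $t$ serves the request $(j,s)$. For each arm, the resulting intervals $[s,t]$ are disjoint.

If the process queries $j$ in round $t$, charge $g_j(t)$ to that query. Otherwise one of its runs on $j$ ends in $[s,t)$. Write
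$$g_j(t)=2g_j(s)+c+\big[(g_j(t)+c)-2(g_j(s)+c)\big],$$
and charge the three terms to the query $(j,s)$, to that run, and to $V_{c,j}$. Thus $R(\mathcal A_c)\le2C+V_c+k$. □

### 3.2 With switching costs

Take $c=1$, so that $V_c=0$. The policy should now stay on its arm as long as it believes the gap to be small. To keep this belief accurate, it does some tracking of its own.

**Algorithm 3.2 ($\mathcal B$).** *After playing arm $a_t$ in round $t\ge k$, compute $\theta$ and $e_j$ in (2.1) from the policy's own history. Let $\bar g=\theta-\mu_{a_t}(t)$. Choose the next arm as follows:*

- *with probability $e_j$, jump to arm $j$;*
- *with probability $\bar g/2$, consult: move to the arm of the pending request;*
- *otherwise stay.*

The probabilities are valid by Lemma 2.4(b). For the analysis, the draw is also made after round $T$.

**Proof of Theorem 1.2.** Let $n_J$ and $n_C$ be the expected numbers of jumps and consultations. Let $D=\sum_{t\ge k}\mathbb E\,d$, where $d$ and staleness now refer to the history of $\mathcal B$ at the end of round $t$. Then
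$$R(\mathcal B)\le k+2n_C,\qquad S(\mathcal B)\le k+n_J+n_C,\qquad n_J=O(LD+1),$$
the last by Lemma 2.4(b). We will also use
$$\bar g\le g_{a_t}(t)+(\theta-\mu^*(t))^+, \tag{3.1}$$
whose last term sums to at most $D$ in expectation.

*Bounding $D$.* By Lemma 2.4(c), $D$ is at most $R$ plus the expected number of jumps to stale arms. Consider such a jump to $j$ after round $t$. For each arm, the intervals $(\tau_j,t]$ of these jumps are disjoint.

If $b_t\ne j$, a run of $\pi$ on $j$ ends in the interval. This accounts for at most $S$ jumps. If $b_t=j$ and the current run of $\pi$ started in the interval, we get at most $S$ more. In the remaining case, round $\tau_j$ was a *desertion*: both policies played $j$, and then $\mathcal B$ left it.

There are at most $k$ desertions in the opening rounds. A later desertion, in a round $t$ with $a_t=b_t$, has one of three causes.

1. A jump to a stale arm. That arm differs from $b_t$, so these number at most $S$, as above.
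2. A consultation. By (3.1), these number at most $(R+D)/2$ in expectation.
3. A jump to an arm in the set $M$ of non-stale arms.

For the third cause, let $\mathcal H'$ be the joint history of $\mathcal B$ and $\pi$ through round $t$. It determines $M$, $a_t$ and $b_t$. By Lemma 2.3 for the joint process, the arms in $M$ are independent given $\mathcal H'$, with the same distribution functions $F_j$ as before. Put $F_M=\prod_{j\in M}F_j\ge F$. Since $F$ vanishes below $\mu_{a_t}(t)$,
$$\sum_{j\in M}e_j\le\int_{\mu_{a_t}(t)}^1F_M\ln\frac1{F_M}\le\int_{\mu_{a_t}(t)}^1(1-F_M)\le\mathbb E[g_{a_t}(t)\mid\mathcal H'].$$
So the third cause contributes at most $R$ in expectation.

Altogether $D\le2R+3S+k+(R+D)/2$. Hence $D=O(Q)$.

*Bounding $n_C$.* List the jumps and consultations in order. At most $n_J+1$ consultations come first in the list or follow a jump.

Any other consultation, after round $t$ say, ends a stay on an arm $j$ that began by serving a request $(j,s)$. For each arm these intervals $[s,t]$ are disjoint. If the process does not query $j$ in round $t$, one of its runs ends in $[s,t)$. This accounts for at most $C$ consultations. By (3.1), the expected number of consultations after rounds in which the process does query $a_t$ is at most $(C+D)/2$.

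Thus $n_C\le n_J+1+2C+D$, and $R(\mathcal B)+S(\mathcal B)=O(C+LQ)=O(L^3Q)$. □

## 4 Reversible arms in the steady state

**Lemma 4.1.** *Under the hypotheses of Theorem 1.5, $V_{1/T}=O(k\sigma^2T\log T)$.*

**Proof of Theorem 1.5.** Let $\mathrm{OPT}_T$ be the infimum of the regret over $T$-round policies that are told the initial states. Given the states just before a block of $T$ rounds, the earlier history is independent of the block. So every policy has regret at least $\mathrm{OPT}_T$ in every block, and $\inf_\pi\bar R_\pi\ge\mathrm{OPT}_T/T$.

The restarted algorithm has steady-state regret $R(\mathcal A_{1/T})/T$. Apply Theorem 1.4 and Lemma 4.1, noting that $k/T\le k\sigma^2$. □

**Proof of Lemma 4.1.** Let $c=1/T$. A positive term in the definition of $V_{c,j}$ has $g_j(t)>2g_j(s)+c$. Choose a power $\Delta$ of $\sqrt2$ with $g_j(t)/2<\Delta\le g_j(t)/\sqrt2$. Then $g_j$ upcrosses $[\Delta,\sqrt2\Delta]$ during $[s,t]$, and the term is at most $2\Delta$.

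Only $O(\log T)$ scales occur, since $\Delta>c/2$. On a grid we also have $\Delta>1/(2n)$. It suffices to show that, at each scale, the expected number of upcrossings by all arms is $O(k\sigma^2T/\Delta)$.

We use the classical Dirichlet principle. The joint chain is reversible. Let $\mathsf P$ be its kernel and $\mathcal E(\phi,h)=\mathbb E[\phi\cdot(h-\mathsf Ph)]$ its Dirichlet form. Let $E_0=\{g_j\le\Delta\}$ and $E_1=\{g_j\ge\sqrt2\Delta\}$, and let $h$ be the probability of hitting $E_1$ before $E_0$. Counting upcrossings by their last visit to $E_0$, their expected number is at most $T\chi$, where $\chi=\mathbb E[1_{E_0}\mathsf Ph]$.

Let $\phi$ be bounded, equal to 0 on $E_0$ and to 1 on $E_1$. Since $h=\mathsf Ph$ off these sets,
$$\mathcal E(\phi,h)=\mathbb E[(\phi-1)(h-\mathsf Ph)]=\chi.$$
This applies also to $\phi=h$, so Cauchy–Schwarz gives $\chi\le\mathcal E(\phi,\phi)$. By reversibility, $\mathcal E(\phi,\phi)$ is the mean square of the positive part of the one-step change of $\phi$.

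Take $\phi$ linear in $g_j$ between $E_0$ and $E_1$. Write $g_i=g_i(0)$ and $\xi_i=\mu_i(1)-\mu_i(0)$. There are two ways for $\phi$ to increase.

*Case $g_j=0$.* We need $\xi_i-\xi_j>g_i+\Delta$ for some $i\ne j$. Given the states, this has probability at most $\sum_{i\ne j}4\sigma^2/(g_i+\Delta)^2$. Integrating over $\mu_i(0)$, the pair $(i,j)$ contributes $O(\sigma^2/\Delta)$ times the probability that $j$ is maximal among the arms other than $i$. These probabilities sum over $j$ to 1 in the continuous case, and to at most $1+k/n\le2$ on a grid. The total over all pairs is $O(k\sigma^2/\Delta)$.

*Case $0<g_j<\sqrt2\Delta$.* The gap increases by at most $|\xi_j|+\max_{i\ne j}(\xi_i-g_i)^+$. Put $u_i=1-\mu_i(0)$ and $u=\min_{i\ne j}u_i$. Since $\xi_i\le u_i$ and $g_i=u_i-u$, we have $(\xi_i-g_i)^+\le|\xi_i|\,u/u_i$, where $0/0=0$. So the conditional mean square of the increase is at most
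$$2\sigma^2\Big(1+\sum_{i\ne j}(u/u_i)^2\Big).$$
This bound depends only on the other arms. Given those arms, the case has probability at most $\sqrt2\Delta$.

For $i\ne j$ let $u'=\min_{l\ne i,j}u_l$, or $u'=1$ if $k=2$. Then $\mathbb E[(u/u_i)^2\mid u']\le2u'$ and $\mathbb E\,u'\le1/(k-1)$. So the sum has expectation at most 2. The slope of $\phi$ is $O(1/\Delta)$, so this case contributes $O(\sigma^2/\Delta)$ for each $j$. □

## 5 Hardness of approximation

We prove Theorem 1.6. In each reduction we simulate the arms ourselves, and so can estimate the regret of a given algorithm by sampling. Rewards that are not specified are 0.

Parts (a) and (c) use satisfiability with at most three occurrences per variable, which is NP-complete (Tovey, 1984). After removing pure variables and changing signs, each variable $x$ has one negative and at most two positive occurrences.

Give $x$ three rounds $x^1<x^2<x^3$, called *slots*. Assign $x^2$ to the negative occurrence, and distinct slots among $x^1,x^3$ to the positive ones. There is a default arm of constant mean $\frac12$, one arm per variable, and one arm per clause. A variable arm is *eligible* in its three slots. A clause arm is eligible in the slots of its literals.

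Allot each slot to at most one eligible arm. Call the allotment *valid* if every clause arm gets a slot and every variable arm gets either $x^2$ or both $x^1$ and $x^3$. A valid allotment exists exactly when the formula is satisfiable: let $x$ be true when its arm gets $x^2$.

**Proof of part (a).** Each variable has five consecutive rounds: $x^1$, $x^2$, a first test, $x^3$, and a second test. After all of these comes one test per clause. Eligible arms pay $\frac12$ in slots. In a test, the tested arm pays a bit stored in its state. The bits are independent and equal 1 with probability $1/k$. The bit for the second test of $x$ is drawn in round $x^2$, and all others in the first round.

If the formula is satisfiable, a valid allotment reveals every bit in time. The optimal regret is then 0.

Suppose it is not. With probability at least $(1-1/k)^{2k}\ge\frac1{16}$, all bits are 0. On this event, assume that the conditional expected regret of every round is below $1/(2k)$. Then in slots the policy plays only eligible arms or the default. It must know each bit before its test, and so plays the default in all tests. Its plays in the slots therefore form a valid allotment, a contradiction. Hence every policy has regret at least $1/(32k)$.

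The block has at most $5k$ rounds. Repeating it with fresh bits, the optimal regret is either 0 or $\Omega(T/k^2)$. For $T$ a large enough polynomial in $k$, guarantee (a) would separate the two cases. □

**Proof of part (b).** Set cover with $n$ elements and $m=n^{O(1)}$ sets is NP-hard to approximate within some constant times $\log n$ (Raz and Safra, 1997). Let $\mathrm{opt}$ be the size of a smallest cover, and let $h=mn^3$. Give each set $hn$ arms, so that $k=hmn$.

There are $k$ blocks. Each consists of one phase of length $k$ per element, so $T=n^{O(1)}$. At the start of a block, each arm is independently declared *live* with probability $1/h$, and its state records this. A live arm pays 1 in the phases of the elements of its set.

Except with probability at most $kme^{-n}$, every set has a live arm in every block, and then $\mu^*\equiv1$. The exception changes the expectations below by $o(1)$. Only live arms ever have gap below 1, so $V_0=O(mn^2)$ per block. A policy that searches for one live arm in each set of an optimal cover, and then uses these arms, has $R+S=O(h\cdot\mathrm{opt})$ per block.

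An algorithm with factor $\alpha$ in (b) thus has regret $O(\alpha h\cdot\mathrm{opt})$ in a random block. The first play of an arm in that block finds it live with probability $1/h$, and otherwise earns 0. So the algorithm plays $O(\alpha\cdot\mathrm{opt})$ live arms in expectation. Their sets form a cover unless some phase earns nothing. That costs $k$, and so has probability $O(\alpha/n)$. With constant probability we obtain a cover of size $O(\alpha\cdot\mathrm{opt})$, which rules out $\alpha=o(\log T)$. □

**Proof of part (c).** A variable arm holds fair bits $\beta_1,\beta_2$. In its three slots it pays $\beta_1$, $\beta_1\oplus\beta_2$ and $\beta_2$. Its *secret* is $\beta_1\oplus\beta_2$. A clause arm holds one fair secret bit, which it pays in its slots.

After all slots, each of these arms has a test phase of $\ell$ rounds. In that phase its mean is $\frac12\pm\gamma$ according to its secret, where $\gamma=1/(8\sqrt\ell)$. Means change in only $O(k)$ rounds, so $V_0=O(k^2)$.

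If the formula is satisfiable, a policy can learn every secret in the slots, and $R+S=O(k)$.

Otherwise, whatever the policy does, some secret is still conditionally uniform after the slots. The laws of the later observations under its two values have relative entropy at most $16\gamma^2\ell=\frac14$. By Pinsker's inequality, the policy errs with probability at least $\frac14$ in every round of that test phase. Its regret is $\Omega(\sqrt\ell)$.

Since $T=O(k\ell)$, guarantee (c) would separate the two cases once $\ell$ is a large enough power of $k$. □

## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari. Optimality of myopic sensing in multichannel opportunistic access. *IEEE Trans. Information Theory*, 55(9), 2009.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

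B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. In *STOC*, 1996.

O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In *NIPS*, 2014.

S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *JMLR*, 20, 2019.

S. Guha and K. Munagala. Stochastic regret minimization via Thompson sampling. In *COLT*, 2014.

S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM*, 58(1), 2010.

R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. In *ACM EC*, 2016.

S. Min and D. Russo. An information-theoretic analysis of nonstationary bandit learning. In *ICML*, 2023.

R. Ortner, D. Ryabko, P. Auer, and R. Munos. Regret bounds for restless Markov bandits. *Theoretical Computer Science*, 558, 2014.

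C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2), 1999.

R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. In *STOC*, 1997.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. In *COLT*, 2008. Revised version, March 2023.

J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. In *COLT*, 2022.

C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1), 1984.

R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Applied Probability*, 27(3), 1990.

P. Whittle. Restless bandits: activity allocation in a changing world. *J. Applied Probability*, 25A, 1988.
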